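# Bounded Variation of Velocities and Adjoint States for Uniformly Convex Variational Problems in the $r$-Neighborhood of an Arbitrary Set

Claude

*Autonomous unpublished manuscript*

We study the Bolza problem for the system $x'=u$, without control constraints, under the state constraint $\operatorname{dist}(x,A)\le r$. Here $r>0$ and $A$ is an arbitrary nonempty closed subset of $\mathbb R^n$. The Lagrangian is $C^2$, uniformly convex in the control and of quadratic growth. Such constraints need not be sleek or have inward pointing directions, and the classical maximum principle may hold only in abnormal form. We prove that the velocity of every global minimizer nevertheless has variation at most $C(1+1/r)$. The constant depends on the dimension, on the bounds for the Lagrangian and on a bound for the length of the trajectory, but not on $A$. It follows that there is an adjoint state of bounded variation with cost multiplier one, and that a shortest path of length $\ell$ in such a set has total curvature at most $c(n)(1+\ell/r)$. The order $1/r$ is optimal. No uniform bound survives when balls are replaced by $C^{1,\alpha}$ domains with $\alpha<1$.

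*Keywords:* Optimal control, state constraints, interior ball property, adjoint state, bounded variation, total curvature

*2020 Mathematics Subject Classification:* Primary 49N60, 49K15; Secondary 53C22

## 1. Introduction

Let the control system

$$x'(t)=u(t),\quad u(t)\in\mathbb R^n\qquad\text{a.e. in }[0,1]\tag{1}$$

be subject to the state constraint

$$x(t)\in K:=\{x\in\mathbb R^n\mid \operatorname{dist}(x,A)\le r\}\qquad\text{for all }t\in[0,1],\tag{2}$$

where $r>0$ and $A\subset\mathbb R^n$ is nonempty and closed. Equivalently, $K$ is a closed set which is a union of closed balls of radius $r$. We are interested in the Bolza problem

$$\min\Big\{\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\ \Big|\ (1),\ (2),\ (x(0),x(1))\in K_1\Big\}.\tag{3}$$

The function $\varphi$ and the set $K_1$ are arbitrary. By a *minimizer* we always mean a global minimizer with finite cost. The Lagrangian is of class $C^2$, and for some $\Lambda\ge1$, $M\ge0$ it satisfies

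$$I\le L_{uu}\le\Lambda I,\qquad |L_t|+|L_x|\le M(1+|u|^2),\qquad |L_{ut}|+|L_{ux}|\le M(1+|u|).\tag{4}$$

A system $x'=d(t,x)+g(t,x)u$ with invertible $g$ reduces to (1), and is covered whenever the transformed Lagrangian satisfies (4).

Let $H(t,x,q)=\max_u(\langle q,u\rangle-L(t,x,u))$. In normal form, the maximum principle associates with a minimizer $z$ an absolutely continuous $p$ and a function $\psi$ of bounded variation such that

$$p'=L_x(t,z,z'),\qquad z'=H_q(t,z,p+\psi)\qquad\text{a.e.},\tag{5}$$

and the measure $d\psi$ is directed along Clarke's normal cone $N_K(z(t))$.

Regularity theory under state constraints starts from (5). Lipschitz continuity of optimal controls was obtained in this way by Hager [9], and later in [8, 14, 4]. Frankowska [7] showed that Lipschitz normal extremals are $C^1$ when $K$ is sleek and $H(t,x,\cdot)$ is differentiable. Under a monotonicity condition on $H_q$ she also proved that $\psi$ is absolutely continuous on $(0,1)$ for finite intersections of $C^{1,1}$ sets with positively independent normals. Normality itself is derived from inward pointing conditions, see [7, 10]. These conditions are what makes the reaction $d\psi$ of the constraint a finite measure, and the bounds they give degenerate with them.

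This leaves a more basic question open: when is the reaction finite if there is no inward pointing direction? Smoothness of the individual constraints is not enough. If $g\ge0$ is smooth, the intersection of $\{x_3\ge0\}$ and $\{x_3\le-g(x_1,x_2)\}$ can be any closed planar set, for instance a rectifiable arc of infinite total curvature.

We show that *every* closed constraint $A$ has a finite reaction once it is imposed with a positive tolerance $r$. Namely, every minimizer of (3) satisfies

$$\operatorname{Var}(z';[0,1])\le C\Big(1+\frac1r\Big),\tag{6}$$

where $C$ depends only on $n,\Lambda,M$ and a bound for $\int_0^1|z'|$ (Theorem 4.1). Hence (5) always holds with a function $\psi$ obeying the same bound, and the Hamiltonian is Lipschitz along $z$. The measure $d\psi$ is normal to $K$ wherever Clarke's tangent cone has nonempty interior (Corollary 5.1). Elsewhere it need not be (Example 6.1).

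The class (2) is large. It contains all closed unions of uniformly $C^{1,1}$ domains, with no condition on how they meet, and attainable sets of the kind studied in [5]. Its members may have reentrant edges of arbitrarily small angle and infinitely many holes. For example, if $A=F\times\{-r,r\}$ with $F\subset\mathbb R^{n-1}$ closed, then the two halves of $K$ communicate exactly through $F\times\{0\}$, and $F$ may be a fractal.

For $L=|u|^2/2$, estimate (6) bounds the total curvature of shortest paths. The closest earlier result known to us is due to Lebedeva and Petrunin [11]. Answering a question of D. Burago, they found a universal bound for the total curvature of minimizing geodesics on convex surfaces in $\mathbb R^3$. This is the limit case $r=\infty$, $n=3$ of Corollary 5.2. For general sets (2) in dimension $n\ge3$ we know of no earlier proof that the total curvature is even finite.

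We approximate $z$ by minimizers in finite chains of balls and estimate the sum of their corners. There are three steps.

* Corners at which the two balls have almost opposite normals are where the obstacle is furthest from convex. They carry only a small fraction of the sum.
* On a short interval, either the corners are controlled by the mean oscillation of the velocity, or a shortcut forces this oscillation to decay.
* The oscillations on dyadic intervals near an end point are summed by means of an inequality for increasing sequences of convex functions.

Several ideas are borrowed. The pairing of increments of the adjoint state with tangent velocities and the use of continuity of the Hamiltonian come from [9, 7]. Monotonicity of one component of the velocity goes back to Liberman [12]. Lemma 2.3 combines the mean width argument of Manselli and Pucci [13] with an induction on dimension in the spirit of [15, 1].

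Section 2 contains preliminary lemmas and Section 3 describes minimizers in a chain of balls. Estimate (6) is proved in Section 4 and applied in Section 5. Section 6 shows that it is sharp.

## 2. Preliminaries

We denote by $B$ the closed unit ball, and by $C_K(x)$, $N_K(x)$ Clarke's tangent and normal cones [6]. The *action* of a path is the integral of $L(t,x,x')$. By (4), paths of finite action belong to $W^{1,2}$. Assumption (4) is invariant under time reversal.

For $x\in W^{1,2}$ and $J=[a,b]$, define the mean velocity and the *excess* by

$$w_x(J)=\frac{x(b)-x(a)}{b-a},\qquad E_x(J)=\Big(\frac1{|J|}\int_J|x'-w_x(J)|^2dt\Big)^{1/2}.$$

For $J'\subset J$ and $t\in J$ we have

$$\max\{E_x(J'),\,|w_x(J')-w_x(J)|\}\le\Big(\frac{|J|}{|J'|}\Big)^{1/2}E_x(J),\qquad |x(t)-x(a)-(t-a)w_x(J)|\le|J|E_x(J).\tag{7}$$

The first lemma is the classical du Bois-Reymond condition.

**Lemma 2.1.** *Assume (4), and let $y\in W^{1,2}([0,1])$ minimize the action among its reparametrizations. Then $h=\langle L_u(t,y,y'),y'\rangle-L(t,y,y')$ agrees a.e. with an absolutely continuous function, $h'=-L_t(t,y,y')$, and*
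$$\|y'\|_\infty\le C(\Lambda,M)\Big(1+\int_0^1|y'|\Big).$$

**Proof.** Let $\chi\in C_c^\infty(0,1)$ and $\phi_s(t)=t+s\chi(t)$. The action of $y\circ\phi_s^{-1}$ is $\int L(\phi_s,y,y'/\phi_s')\phi_s'\,dt$. By (4) we may differentiate at $s=0$, which gives $\int(L_t\chi-h\chi')\,dt=0$.

The function $G=h+L(t,y,0)$ satisfies $|y'|^2/2\le G\le\Lambda|y'|^2/2$ and $|G'|\le C(1+G)$. Therefore $\max(1+G)\le e^C\min(1+G)$, and the bound follows. □

**Lemma 2.2.** *Assume (4). Let $x,y\in W^{1,2}(J)$ have the same end points, where $J\subset[0,1]$. If $|y'|\le V$ and the action of $y$ does not exceed that of $x$, then*
$$E_y(J)\le C(\Lambda,M,V)\,(E_x(J)+|J|).$$

**Proof.** Let $J=[a,b]$, $\ell=|J|$ and $w=w_y(J)$. Write
$$L(t,x,x')=L(t,x,w)+\langle L_u(t,x,w),x'-w\rangle+R_x,\qquad \tfrac12|x'-w|^2\le R_x\le\tfrac\Lambda2|x'-w|^2.$$
Since $\int_J(x'-w)=0$, we may subtract the constant $L_u(a,y(a),w)$ from $L_u(t,x,w)$ when integrating. By (4) and (7), the action of $x$ minus the action of the affine path with the same ends equals
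$$\int_JR_x+O\big(\ell^2E_x(1+E_x)\big).$$
The same formula holds for $y$, and $E_y\le2V$. Thus $E_y^2\le CE_x^2+C\ell(E_x+E_y)$. □

The next lemma bounds the length, in the uniform norm, of an increasing sequence of convex functions.

**Lemma 2.3.** *For every integer $m\ge0$ and every $\varepsilon>0$ there is $C(m,\varepsilon)$ with the following property. Let $X$ be a convex subset of the unit ball of $\mathbb R^m$ and $G_0:X\to\mathbb R$ a bounded convex function. Let $f_1,\dots,f_N$ be affine functions with gradients $x_1,\dots,x_N$, and set $G_k=\max\{G_{k-1},f_k\}$. Then for all $\xi_1,\dots,\xi_N\in X$,*
$$\sum_{k=1}^N\big(G_k(\xi_k)-G_{k-1}(\xi_k)\big)\le\varepsilon\sum_{k=1}^{N-1}|x_{k+1}-x_k|+C(m,\varepsilon)\sup_X(G_N-G_0).$$

**Proof.** For $m=0$ the sum telescopes. Let $m\ge1$, assume the result for $m-1$, and put
$$C'=\max\{1,C(m-1,\varepsilon/4)\},\qquad\gamma=\varepsilon/(8C').$$
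Denote the terms on the left by $d_k$. Deleting an $f_k$ with $d_k=0$ does not decrease the left side or increase the right side. So we may assume that $d_k=f_k(\xi_k)-G_{k-1}(\xi_k)>0$ for all $k$.

For a block of consecutive indices $i,\dots,j$ set
$$l_k=\sum_{h=i}^{k-1}|x_{h+1}-x_h|,\qquad l=l_j,\qquad P=\sup_X(G_j-G_{i-1}).$$
Call the block *flat* if $\xi_i,\dots,\xi_j$ lie in a slab $\Sigma=\{|\langle\xi,u\rangle-c|\le\gamma\}$ with $|u|=1$. We claim that then

$$\sum_{k=i}^jd_k\le\frac\varepsilon2\,l+C'P.\tag{8}$$

Subtracting one linear function from all the functions, we may assume $x_i=0$, so that $|x_k|\le l_k$. Let $\pi$ be the orthogonal projection onto $u^\perp$. On $\pi(X\cap\Sigma)$ define
$$\tilde G(\zeta)=\inf\{G_{i-1}(\xi)\mid\xi\in X\cap\Sigma,\ \pi\xi=\zeta\},\qquad\tilde f_k(\zeta)=f_k(\zeta+cu)+\gamma l_k.$$
The function $\tilde G$ is bounded and convex. For $\xi\in\Sigma$ we have $f_k(\xi)\le\tilde f_k(\pi\xi)\le f_k(\xi)+2\gamma l$. Hence
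$$(\tilde f_k-\tilde G)(\pi\xi_k)\ge d_k,\qquad\tilde f_k-\tilde G\le P+2\gamma l.$$
For $i\le h<k$ we also have
$$(\tilde f_k-\tilde f_h)(\pi\xi_k)\ge(f_k-f_h)(\xi_k)-\gamma|x_k-x_h|+\gamma(l_k-l_h)\ge d_k.$$
The induction hypothesis gives $\sum d_k\le\varepsilon l/4+C'(P+2\gamma l)$, which is (8).

Now split $1,\dots,N$ into blocks, closing each block at the first index which makes it non-flat. The last block may be flat, and then (8) applies to it with $P\le\sup(G_N-G_0)$. For any other block, (8) applied without the final index gives
$$\sum_{k=i}^jd_k\le\frac\varepsilon2\,l+(C'+1)P.$$
The convex hull $Y$ of $\xi_i,\dots,\xi_j$ has volume at least $\gamma^m/m!$. Indeed, we can select $m+1$ of these points, each at distance greater than $\gamma$ from the affine hull of the preceding ones.

Choose $k$ in the block and $\xi^*\in X$ so that the concave function $\phi=f_k-G_{i-1}$ satisfies $\phi(\xi^*)\ge3P/4$. For every $h$ in the block,
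$$\phi(\xi_h)\ge(f_k-f_h)(\xi_h)\ge(f_k-f_h)(\xi^*)-2l\ge-P/4-2l.$$
By concavity, $\phi\ge P/4$ on $(1-\kappa)\xi^*+\kappa Y$, where $\kappa=P/(2P+4l)$. Consequently
$$\int_X(G_j-G_{i-1})\ge\frac P4\,\frac{(\kappa\gamma)^m}{m!}.$$
So either $(C'+1)P\le\varepsilon l/2$, or $\kappa$ is bounded below and $P\le C''\int_X(G_j-G_{i-1})$ with $C''=C''(m,\varepsilon)$. When we add over the blocks, the integrals telescope. □

## 3. Minimizers in a Chain of Balls

Let $D$ be a closed ball with center $c$ and radius at least $1$. For $x\in D$ put $\nu_D(x)=(c-x)/|c-x|$, taking any unit vector if $x=c$. The ball of radius $1/2$ centered at $x+\nu_D(x)/2$ lies in $D$. In other words,

$$\langle\zeta,\nu_D(x)\rangle\ge|\zeta|^2\ \Longrightarrow\ x+\zeta\in D.\tag{9}$$

A *chain* is a finite sequence $D_1,\dots,D_N$ of such balls, no two of which are externally tangent. A path $x$ *follows the chain* if $x(t)\in D_{i(t)}$ for all $t\in[0,1]$, for some nondecreasing function $i(\cdot)$. Balls may be skipped.

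In this section $L$ satisfies (4), and $y$ minimizes the action among the paths which follow a given chain and have given end points. By Lemma 2.1, $y$ is Lipschitz. Fix $V\ge\max\{1,\|y'\|_\infty\}$. Constants $C,c>0$ depend only on $n,\Lambda,M,V$. We write
$$v=y',\qquad q=L_u(t,y,v),\qquad w(J)=w_y(J),\qquad E(J)=E_y(J).$$

After deleting superfluous balls, we have times $0=\tau_0<\dots<\tau_N=1$ with $y([\tau_{i-1},\tau_i])\subset D_i$. We say that $D_i$ is *in use* at every $t\in[\tau_{i-1},\tau_i]$, and we call $\nu_{D_i}(y(t))$ a *normal at $t$*.

All competitors below are obtained by one rule. Let $i_1\le\dots\le i_k$, $a\le\tau_{i_1}$ and $b\ge\tau_{i_k-1}$. Replace $y$ on $[a,b]$ by a path with the same ends which passes successively through $D_{i_1},\dots,D_{i_k}$. The result follows the chain, so Lemma 2.2 applies.

**Lemma 3.1.** *The functions $v$ and $q$ are $C$-Lipschitz on each $(\tau_{i-1},\tau_i)$. At $\tau=\tau_i$, $0<i<N$, put $\nu^-=\nu_{D_i}(y(\tau))$ and $\nu^+=\nu_{D_{i+1}}(y(\tau))$. Then there are $\lambda^\pm\ge0$ such that*

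$$\Delta_\tau:=q(\tau-)-q(\tau+)=\lambda^-\nu^-+\lambda^+\nu^+,\qquad\lambda^-\langle v(\tau-),\nu^-\rangle\le0\le\lambda^+\langle v(\tau+),\nu^+\rangle.\tag{10}$$

**Proof.** For $J\subset[\tau_{i-1},\tau_i]$ the chord is a competitor, so $E(J)\le C|J|$. Campanato's criterion [3] gives the Lipschitz bound for $v$, and (4) gives it for $q$.

Let $x\in D_i\cap D_{i+1}$ and let $\chi$ be a narrow tent function with $\chi(\tau)=1$. The paths $y+s\chi(x-y)$, $0\le s\le1$, follow the chain. Differentiate the action at $s=0$ and shrink the support of $\chi$. This yields $\langle\Delta_\tau,x-y(\tau)\rangle\ge0$.

The two balls have a common interior point, so the normal cone to their intersection is the sum of their normal cones. This gives the decomposition, with a coefficient equal to zero unless $y(\tau)$ lies on the corresponding sphere. The inequalities hold because $y$ lies in $D_i$ just before $\tau$ and in $D_{i+1}$ just after it. □

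A time $\tau$ with $\Delta_\tau\ne0$ is a *corner*. For $0<\sigma\le1$, a corner is *$\sigma$-sharp* if $|\nu^-+\nu^+|<\sigma$. For an interval $I$ let
$$T(I)=\sum_{\tau\in I}|\Delta_\tau|,\qquad S_\sigma(I)=\sum_{\tau\in I,\ \tau\ \sigma\text{-sharp}}|\Delta_\tau|.$$
Writing $v^\pm=v(\tau\pm)$, we obtain from (4)

$$|v^--v^+|\le|\Delta_\tau|\le\Lambda|v^--v^+|,\qquad\langle v^--v^+,\Delta_\tau\rangle\ge\Lambda^{-2}|\Delta_\tau|^2.\tag{11}$$

In particular $\operatorname{Var}(v;I)\le T(I)+C|I|$. Taking the scalar product of (10) with $\nu^-+\nu^+$ gives

$$\lambda^-+\lambda^+\le2|\Delta_\tau|/\sigma\qquad\text{if $\tau$ is not $\sigma$-sharp}.\tag{12}$$

The next lemma replaces the supporting hyperplanes of a convex obstacle.

**Lemma 3.2.** *There is a constant $C_1$ with the following property. Let $D$ be in use at $t$, let $\nu=\nu_D(y(t))$, and let $s\ne t$. Then either*

$$\langle y(s)-y(t),\nu\rangle\le C_1(s-t)^2,\tag{13}$$

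*or $y$ stays in $D$ between $t$ and $s$. Moreover (13) holds whenever there is a corner in $(t,s]$, or in $[s,t)$ if $s<t$.*

**Proof.** By time reversal assume $s>t$, and put $\phi(s)=\langle w([t,s]),\nu\rangle$. By (9), $\phi(s)\ge V^2(s-t)$ implies $y(s)\in D$.

Suppose that $\phi(s)>C_1(s-t)$, where $C_1\ge2V^2$. The chord is then a competitor, so $E([t,s])\le C(s-t)$. If $C_1$ is large enough, (7) gives
$$\phi(s')>C_1(s-t)/2\qquad\text{for }(s+t)/2\le s'\le s.$$
Thus $y(s')\in D$ for these $s'$, and the midpoint $(s+t)/2$ violates (13) as well. By iteration $y([t,s])\subset D$.

As in Lemma 3.1, $v$ is then Lipschitz on $(t,s)$, so this interval has no corner. The violation of (13) is an open condition on $s$, so $s$ is not a corner either. □

Let $g^+(t)$ and $g^-(t)$ be the distances from $t$ to the nearest corner strictly after and strictly before $t$, when such corners exist. Apply (13) with $s$ equal to that corner and use Lemma 3.1. For every normal $\nu$ at $t$ we get

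$$\langle v(t+),\nu\rangle\le Cg^+(t),\qquad\langle v(t-),\nu\rangle\ge-Cg^-(t).\tag{14}$$

For unit vectors $\nu_1\ne-\nu_2$ we shall use the vector

$$e(\nu_1,\nu_2)=\frac{\nu_1+\nu_2}{1+\langle\nu_1,\nu_2\rangle},\qquad\text{for which}\quad\langle e,\nu_1\rangle=\langle e,\nu_2\rangle=1,\quad|e|=\frac2{|\nu_1+\nu_2|}.\tag{15}$$

**Lemma 3.3.** *Let $J=[a,b]$, and let $\nu_1,\nu_2$ be normals at $a,b$ with $|\nu_1+\nu_2|\ge1/2$. Then $E(J)^2\le C\alpha\beta$, where*
$$\alpha=\max\{|J|,-\langle w(J),\nu_1\rangle\},\qquad\beta=\max\{|J|,\langle w(J),\nu_2\rangle\}.$$

**Proof.** Since $E(J)\le2V$, we may assume that $\ell=|J|$ is smaller than a suitable constant. Put
$$s=\frac{\ell\beta}{\alpha+\beta},\qquad k_0=s\alpha=(\ell-s)\beta,\qquad k=(2+4V^2)k_0,\qquad P=y(a)+s\,w(J)+k\,e(\nu_1,\nu_2).$$
We have $s^2\le k_0\le V\ell$, so $k\le1/64$ for small $\ell$. Hence
$$\langle P-y(a),\nu_1\rangle\ge k-k_0\ge2V^2s^2+32k^2\ge|P-y(a)|^2.$$
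By (9), $P$ lies in the ball defining $\nu_1$. In the same way it lies in the ball defining $\nu_2$.

The broken line which passes through $P$ at time $a+s$ is therefore a competitor. The square of its excess is at most $16k^2/(s(\ell-s))\le C\alpha\beta$. Since $\ell^2\le\alpha\beta$, Lemma 2.2 concludes the proof. □

Continuity of the Hamiltonian has two consequences.

**Lemma 3.4.** *i) If a corner $\tau$ has corners on both sides and $|\Delta_\tau|\ge g^-(\tau)+g^+(\tau)$, then $\lambda^\pm\ge c|\Delta_\tau|$.*

*ii) Let $J=[a,b]$, $w=w(J)$, $0<\sigma\le1$ and $\Theta\ge E(J)+|J|/\sigma$. Let $I=(s,t)$ with $a\le s<t\le b-|J|/10$. Then*
$$\sup_I|v-w|\le C\Big(|v(s+)-w|+\Theta+S_\sigma(I)+\sqrt{\Theta\,T(I)}\Big).$$

**Proof.** For $|w|\le V$ set
$$\Phi_w=L(t,y,w)-L(t,y,v)-\langle q,w-v\rangle=h+L(t,y,w)-\langle q,w\rangle.$$
By (4), $\frac12|v-w|^2\le\Phi_w\le\frac\Lambda2|v-w|^2$. By (4) and Lemma 3.1, $|\Phi_w'|\le C|v-w|$ between corners. Since $h$ is continuous,

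$$\Phi_w(\tau+)-\Phi_w(\tau-)=\langle\Delta_\tau,w\rangle.\tag{16}$$

The first expression for $\Phi_w$ shows that this jump is also at most $\Lambda|\Delta_\tau|\max_\pm|v^\pm-w|$.

*i)* Take $w=v^-$ in (16). By (10), (11) and (14),
$$c|\Delta_\tau|^2\le\langle\Delta_\tau,v^-\rangle\le\lambda^+\langle\nu^+,v^-\rangle\le\lambda^+\big(Cg^+(\tau)+|\Delta_\tau|\big).$$
This bounds $\lambda^+$ from below. Time reversal gives the bound for $\lambda^-$.

*ii)* Suppose that the last corner $\tau^*$ of $(a,b)$ lies in $I$. Then $|v-w|\le C\Theta$ on $(\tau^*,b)$, by (7) and Lemma 3.1, and we replace $t$ by $\tau^*$. So we may assume that every corner $\tau\in I$ is followed by another one in $(\tau,b)$.

If $\tau$ is not $\sigma$-sharp, then (12) and (13) give $\langle\Delta_\tau,w([\tau,b])\rangle\le C|J||\Delta_\tau|/\sigma$. By (7), $\langle\Delta_\tau,w\rangle\le C\Theta|\Delta_\tau|$. Adding the increments of $\Phi_w$, we find that $\theta=\sup_I|v-w|$ satisfies
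$$\theta^2\le C\big(|v(s+)-w|^2+|J|\theta+\Theta\,T(I)+\theta S_\sigma(I)\big).\qquad\square$$

## 4. Bounded Variation of Optimal Velocities

**Theorem 4.1.** *Assume (4). Let $A\subset\mathbb R^n$ be any nonempty closed set, let $r>0$, and let $z$ be a global minimizer of (3) with finite cost and $\int_0^1|z'|\le R$. Then $z'$ agrees a.e. with a function of bounded variation, and*
$$\|z'\|_\infty\le C,\qquad\operatorname{Var}(z';[0,1])\le C\Big(1+\frac1r\Big),$$
*where $C$ depends only on $n,\Lambda,M,R$.*

The theorem will follow from a bound which does not involve the number of balls.

**Proposition 4.2.** *In the setting of Section 3, $T([0,1])\le C(n,\Lambda,M,V)$.*

We keep the notation of Section 3 and write $T=T([0,1])$ and $S_\sigma=S_\sigma([0,1])$. These sums are finite. Further dependence of a constant is shown by a subscript. We begin with the sharp corners, for which (12) gives no control of the multipliers.

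**Lemma 4.3.** *For $0<\sigma\le1$ we have $S_\sigma\le C(\sigma^{1/4}T+\sigma^{-5/4})$.*

**Proof.** Let $b_1<\dots<b_m$ be the $\sigma$-sharp corners. The first two and the last two contribute at most $C$. For $3\le j\le m-2$ put
$$g_j=b_{j+2}-b_{j-2},\qquad T_j=T([b_{j-2},b_{j+2}]).$$
Since $\sum g_j\le4$ and $\sum T_j\le5T$, it is enough to prove

$$|\Delta_{b_j}|\le C(\sigma^{1/4}T_j+\sigma^{-5/4}g_j).\tag{17}$$

By time reversal assume that $\ell:=b_j-b_{j-1}\le b_{j+1}-b_j$. Let $a=b_{j-1}$, $b=b_j+\ell$, $J=[a,b]$ and $w=w(J)$. Both $v(a-)$ and $v(b+)$ are within $C(T_j+g_j)$ of $w$.

Let $\nu^\pm$ be the two normals at $a$. By (13), $\langle w,\nu^\pm\rangle\le Cg_j$. By (14) and the sharpness of $a$,
$$\langle w,\nu^-+\nu^+\rangle\ge\langle v(a-),\nu^-+\nu^+\rangle-\sigma|w-v(a-)|\ge-C(\sigma T_j+g_j).$$
Hence $-\langle w,\nu^\pm\rangle\le C(\sigma T_j+g_j)$ for both signs.

Let $\nu$ be a normal at $b$. By (14), $\langle w,\nu\rangle\le C(T_j+g_j)$. Since $|\nu^+-\nu^-|\ge\sqrt3$, at least one sign gives $|\nu^\pm+\nu|\ge1/2$. Lemma 3.3 yields
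$$E(J)^2\le C(\sigma T_j+g_j)(T_j+g_j).$$
Therefore $\Theta:=E(J)+|J|/\sigma\le C(\sqrt\sigma\,T_j+g_j/\sigma)$.

Choose a time $s\in(a,b_j)$, not a corner, with $|v(s)-w|\le2\Theta$. There is no $\sigma$-sharp corner in $(s,b_j)$, so Lemma 3.4 *ii)* gives
$$|v(b_j-)-w|\le C\big(\Theta+\sqrt{\Theta T_j}\big).$$
There is no $\sigma$-sharp corner in $(b_j,b)$ either. The time reversed lemma gives the same bound for $v(b_j+)$. Since $\sqrt{\Theta T_j}\le\sigma^{1/4}T_j+\sigma^{-1/4}\Theta$, we obtain (17). □

For the interior estimate we use intervals
$$J(t_0,\ell)=[t_0-5\ell,t_0+5\ell].$$
The *core* of such an interval is $[t_0-\ell,t_0+\ell]$. Its two *children* are $J(t_0\pm\ell/2,\ell/2)$, and their cores tile its core. For a given $\sigma$ we put $\Theta(J)=E(J)+\ell/\sigma^2$.

**Lemma 4.4.** *There is $\eta_0>0$ such that for each $0<\eta\le\eta_0$ there are $\sigma_\eta>0$ and $C_\eta$ with the following property. Let $0<\sigma\le\sigma_\eta$, $\ell\le\sigma^2$ and $J=J(t_0,\ell)\subset[0,1]$. Then at least one of the following statements holds.*

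*a) Both children $J'$ of $J$ satisfy $E(J')\le\Theta(J)/8$.*

*b) Some open interval $I\subset J$ containing the core of $J$ satisfies*
$$T(I)\le C_\eta\big(\Theta(J)+S_\sigma(I)\big)+2S_{6\eta}(I).$$

It is essential that $C_\eta$ does not depend on $\sigma$.

**Proof.** Write $\Theta=\Theta(J)$, so that $\ell\le\sigma^2\Theta$ and $\Theta\le2V+1$. Let $\delta=c_0\eta^2$, where the small constant $c_0$ is fixed in Step 3. We take $\sigma_\eta$ to be a small multiple of $\eta\delta$.

*Step 1. End points for a shortcut.* Let $D_a$ be in use at $t_0-4\ell$, let $\nu$ be the corresponding normal, and let $w_0=w([t_0-5\ell,t_0-4\ell])$.

If $\langle w_0,\nu\rangle\ge-C_1\ell$, put
$$a=t_0-4\ell,\qquad u=w_0+\big(C_1+(V+1)^2\big)\ell\,\nu.$$
As $\ell$ is small, $|u|\le V+1$, and (9) gives $y(a)+\delta\ell u\in D_a$.

Otherwise, by Lemma 3.2, $y([t_0-5\ell,t_0-4\ell])\subset D_a$. We then put $a=t_0-5\ell$ and $u=w_0$. Again $y(a)+\delta\ell u\in D_a$, by convexity.

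In both cases set $P_a=y(a)+\delta\ell u$. Define $b\in\{t_0+4\ell,t_0+5\ell\}$, $D_b$ and $P_b$ symmetrically. With $w=w([a,b])$, (7) gives

$$|P_a-y(a)-\delta\ell w|+|P_b-y(b)+\delta\ell w|\le C\delta\ell\Theta.\tag{18}$$

Put $\nu_a=\nu_{D_a}(P_a)$ and $\nu_b=\nu_{D_b}(P_b)$.

Choose times $s_1\in(t_0-3\ell,t_0-2\ell)$ and $s_2\in(t_0+2\ell,t_0+3\ell)$, not corners, with $|v(s_i)-w|\le C\Theta$. Let $I=(s_1,s_2)$. By Lemma 3.4 *ii)*,

$$\theta:=\sup_I|v-w|\le C\big(\Theta+S_\sigma(I)+\sqrt{\Theta\,T(I)}\big).\tag{19}$$

*Step 2. Exceptional and deep corners.* Call a corner $\tau\in I$ *exceptional* if it is the first or the last corner of $I$, or is $\sigma$-sharp, or satisfies $|\Delta_\tau|<g^-(\tau)+g^+(\tau)$. The sum of $|\Delta_\tau|$ over these corners satisfies

$$T_{\rm ex}\le C(\theta+\ell)+S_\sigma(I).\tag{20}$$

With each remaining corner associate the four *depths*
$$\langle y(\tau)-y(a),\nu^\pm\rangle,\qquad\langle y(\tau)-y(b),\nu^\pm\rangle.$$
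By (13) they are at least $-C\ell^2$. Call $\tau$ *deep* if one of them exceeds $\delta\ell\Theta$, and *shallow* otherwise. Thus $T(I)=T_{\rm ex}+T_{\rm deep}+T_{\rm sh}$.

Let $\xi(t)=y(t)-y(a)-(t-a)w$, so that $|\xi|\le C\ell\Theta$. The function $\tilde q=q-L_u(t,y,w)$ is $C$-Lipschitz between corners, jumps by $-\Delta_\tau$, and satisfies $|\tilde q|\le\Lambda|v-w|$. Integration by parts gives

$$\sum_{\tau\in I}\langle\Delta_\tau,\xi(\tau)\rangle=\int_I\big(\langle\tilde q,v-w\rangle+\langle\tilde q',\xi\rangle\big)dt-\langle\tilde q,\xi\rangle\Big|_{s_1}^{s_2}\le C\ell\Theta^2.\tag{21}$$

The vector $\xi(\tau)$ is a convex combination of $y(\tau)-y(a)$ and $y(\tau)-y(b)$, with weights at least $1/10$. By (12), a non-exceptional corner therefore satisfies
$$\langle\Delta_\tau,\xi(\tau)\rangle\ge-C\ell^2|\Delta_\tau|/\sigma\ge-C\sigma\ell\Theta|\Delta_\tau|.$$
If the corner is deep, Lemma 3.4 *i)* allows us to add $c\delta\ell\Theta|\Delta_\tau|$ to the right side. For exceptional corners we use $|\xi|\le C\ell\Theta$. Then (21) gives

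$$T_{\rm deep}\le\frac C\delta\big(\Theta+T_{\rm ex}+\sigma T(I)\big).\tag{22}$$

*Step 3. The shortcut.* Suppose that a shallow corner $\tau$ has a normal $\nu$, defined by a ball $D$, with
$$|\nu+\nu_a|\ge\eta,\qquad|\nu+\nu_b|\ge\eta.$$
With a large constant $C_2$, put
$$k=C_2\delta\ell\Theta,\qquad Q_a=P_a+k\,e(\nu,\nu_a),\qquad Q_b=P_b+k\,e(\nu,\nu_b).$$
Once $C_2$ is fixed, we take $c_0$ so small that $16k\le\eta^2$. Then (9) and (15) give $Q_a\in D_a$ and $Q_b\in D_b$.

The point $y(a)+\delta\ell w$ lies on the segment from $y(a)$ to $y(b)$. Since $\tau$ is shallow, (18) implies
$$\langle Q_a-y(\tau),\nu\rangle\ge k-C\delta\ell\Theta.$$
On the other hand,
$$|Q_a-y(\tau)|^2\le C\ell^2+8k^2/\eta^2\le C\delta\ell\Theta+k/2.$$
The constants in these two inequalities do not depend on $C_2$. For large $C_2$, (9) gives $Q_a\in D$, and likewise $Q_b\in D$.

Consider the broken line through $y(a),Q_a,Q_b,y(b)$ at the times $a,\ a+\delta\ell,\ b-\delta\ell,\ b$. It passes successively through $D_a,D,D_b$, so it is a competitor. At its two inner vertices it differs from the affine path by at most $C\delta\ell\Theta/\eta$. Its excess is thus at most $C\sqrt\delta\,\Theta/\eta$, and Lemma 2.2 gives
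$$E([a,b])\le C(\sqrt{c_0}+\sigma^2)\Theta.$$
Both children lie in $[a,b]$. For small $c_0$ and $\sigma_\eta$, statement *a)* follows from (7).

*Step 4. No shortcut.* It remains to treat the case where each normal of each shallow corner is within $\eta$ of $e_1=-\nu_a$ or of $e_2=-\nu_b$.

*Case 1: $|e_1+e_2|\ge4\eta$.* Let $e=(e_1+e_2)/|e_1+e_2|$. All these normals satisfy $\langle\nu,e\rangle\ge\eta$, so $\langle\Delta_\tau,e\rangle\ge\eta|\Delta_\tau|$ at shallow corners. Also
$$\Big|\sum_{\tau\in I}\Delta_\tau\Big|\le|\tilde q(s_1)|+|\tilde q(s_2)|+C\ell\le C\Theta.$$
Hence

$$\eta\,T_{\rm sh}\le C\Theta+T_{\rm ex}+T_{\rm deep}.\tag{23}$$

*Case 2: $|e_1+e_2|<4\eta$.* A shallow corner with one normal within $\eta$ of $e_1$ and the other within $\eta$ of $e_2$ is $6\eta$-sharp. Every other shallow corner has both normals within $\eta$ of the same $e\in\{e_1,e_2\}$. Fix $e$ and consider the family of these corners.

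For a member of the family, $\lambda=\lambda^-+\lambda^+$ satisfies $|\Delta_\tau-\lambda e|\le\eta\lambda$. By (11), for small $\eta_0$,
$$\langle v^--v^+,e\rangle\ge c|\Delta_\tau|.$$
Let $\tau<\tau'$ be consecutive members, and put $g=\tau'-\tau$ and $w'=w([\tau,\tau'])$. The coefficients $\lambda^\pm$ are positive by Lemma 3.4 *i)*. So (10) and (13) give
$$\langle w'-v(\tau+),\nu^+(\tau)\rangle\le Cg,\qquad\langle v(\tau'-)-w',\nu^-(\tau')\rangle\le Cg.$$
Replace both normals by $e$ and add:
$$\langle v(\tau'-)-v(\tau+),e\rangle\le C\big(g+\eta\,T((\tau,\tau'))\big).$$
Thus $\langle v,e\rangle$ drops by at least $c|\Delta_\tau|$ at each member, and rises by at most the last quantity between members. Its oscillation on $I$ is at most $2\theta$. Summing over both families, we obtain

$$T_{\rm sh}\le S_{6\eta}(I)+C\big(\theta+\ell+\eta T(I)\big).\tag{24}$$

In either case, (19), (20) and (22)–(24) give
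$$T(I)\le\frac C{\eta\delta}\Big(\Theta+S_\sigma(I)+\sqrt{\Theta\,T(I)}+\sigma T(I)\Big)+C\eta T(I)+S_{6\eta}(I).$$
Choose $\eta_0$ and $\sigma_\eta$ so that $C\eta\le1/8$ and $C\sigma/(\eta\delta)\le1/8$. Bound the term with the square root by $T(I)/4+C_\eta\Theta$. This proves *b)*. □

**Lemma 4.5.** *Under the assumptions of Lemma 4.4,*
$$T([t_0-\ell,t_0+\ell])\le C_\eta\big(\Theta(J)+S_\sigma(J)\big)+4S_{6\eta}(J).$$

**Proof.** Start from $J$. Stop at an interval if *b)* holds for it, and otherwise pass to its children. If $J'=J(t',\ell')$ is reached after $j$ steps, then *a)* and induction give
$$\Theta(J')\le8^{-j}\Theta(J)+2\ell'/\sigma^2.$$
Along an infinite branch the excess thus tends to zero. A corner cannot lie in all the cores of such a branch, because $v$ jumps there. So the cores of the stopping intervals contain all corners of $[t_0-\ell,t_0+\ell]$.

These cores do not overlap, and generation $j$ has at most $2^j$ members. Hence the sum of $\Theta(J')$ over the stopping intervals is at most $4\Theta(J)$.

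Among the intervals $I$ given by *b)*, select a minimal finite family covering the corners of $[t_0-\ell,t_0+\ell]$. No point belongs to three of them. Adding their estimates finishes the proof. □

The number of scales needed to reach an end point is not bounded. This is where Lemma 2.3 enters.

**Lemma 4.6.** *Let $t_1>\dots>t_m$ be corners with $t_1\le1/2$ and $t_{k+1}\le t_k/4$. Then for every $\varepsilon>0$,*
$$\sum_{k=1}^mE([t_k/8,2t_k])\le\varepsilon T+C_\varepsilon.$$

**Proof.** Put $s_k=2t_k$ and $w_k=w([0,s_k])$. Let $\nu_k$ be a normal at $s_k$, and let $\beta_k=\max\{0,\langle w_k,\nu_k\rangle\}$. Since $w_k=\int_0^1v(s_kt)\,dt$,
$$W:=\sum_k|w_{k+1}-w_k|\le\operatorname{Var}(v;[0,1])\le T+C.$$

For $j<k$ the corner $t_j$ lies in $(s_k,s_j)$. Dividing (13) by $s_j$, we get
$$\langle w_j,\nu_k\rangle-C_1s_j\le\frac{s_k}{s_j}\langle w_k,\nu_k\rangle\le\frac{\beta_k}4.$$
So, whenever $\beta_k>0$, the affine functions $f_k(\xi)=\langle w_k,\xi\rangle-C_1s_k$ satisfy
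$$f_k(\nu_k)-\max_{j<k}f_j(\nu_k)\ge\tfrac34\beta_k-C_1s_k.$$
They are bounded by $C$ on $B$. Lemma 2.3 with $X=B$ and $G_0=f_1$ gives, for every $\varepsilon'>0$,

$$\sum_k\beta_k\le\varepsilon'W+C_{\varepsilon'}.\tag{25}$$

Fix an integer $\kappa\ge2$ and a partition of the unit sphere into $C$ sets of diameter at most $1$. Put two indices in the same group if they are congruent modulo $\kappa$ and their normals lie in the same set. There are at most $C\kappa$ groups, so their last members contribute at most $C\kappa$ to the sum.

For any other index $k$, let $k'$ be the next index in its group and put $d_k=|w_k-w_{k'}|$. Then $\sum d_k\le C\kappa W$ and $s_{k'}\le4^{-\kappa}s_k\le t_k/8$. The mean velocity on $[s_{k'},s_k]$ equals
$$w_{k'}+\frac{s_k}{s_k-s_{k'}}(w_k-w_{k'})=w_k+\frac{s_{k'}}{s_k-s_{k'}}(w_k-w_{k'}).$$
Also $\langle w_{k'},\nu_{k'}\rangle\ge-C_1s_{k'}$ by (13), because $t_{k'}$ is a corner in $(0,s_{k'})$. Thus Lemma 3.3 applies to $[s_{k'},s_k]$ with
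$$\alpha\le C(d_k+s_k),\qquad\beta\le\beta_k+2\cdot4^{-\kappa}d_k+s_k.$$
By (7) and the inequality $\sqrt{\alpha\beta}\le2^{-\kappa}\alpha+2^\kappa\beta$,
$$\sum_kE([t_k/8,2t_k])\le C\kappa2^{-\kappa}W+C2^\kappa\Big(1+\sum_k\beta_k\Big).$$
Choose $\kappa$ large, and then $\varepsilon'$ small in (25). □

**Proof of Proposition 4.2.** Let $\eta\le\min\{\eta_0,1/6\}$ and $\sigma\le\min\{\sigma_\eta,1/2\}$.

Let $t_1$ be the largest corner in $(0,\sigma^2]$, and let $t_{k+1}$ be the largest corner in $(0,t_k/4]$, as long as such corners exist. The intervals $[t_k/4,t_k]$ contain all corners of $(0,\sigma^2]$. Tile each of them by 18 cores with $\ell=t_k/48$. The corresponding intervals $J$ lie in $[t_k/8,2t_k]$.

Proceed symmetrically near $t=1$. Finally, tile $[\sigma^2,1-\sigma^2]$ by equal cores with $\sigma^2/10\le\ell\le\sigma^2/5$, and use $E\le2V$ for these.

The intervals $J$ so obtained have overlap bounded by an absolute constant. Lemmas 4.5 and 4.6 and (7) give
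$$T\le C_\eta\big(\varepsilon T+C_\varepsilon+\sigma^{-2}+S_\sigma\big)+CS_{6\eta}.$$
Applying Lemma 4.3 to $\sigma$ and to $6\eta$, we obtain
$$T\le\big(C\eta^{1/4}+C_\eta\sigma^{1/4}+C_\eta\varepsilon\big)T+C_{\eta,\sigma,\varepsilon}.$$
Choose first $\eta$, and then $\sigma$ and $\varepsilon$, so that the coefficient of $T$ is at most $1/2$. Since $T$ is finite, the proposition follows. □

**Proof of Theorem 4.1.** The path $z$ minimizes the action among the paths in $K$ with the same end points. By Lemma 2.1, $\|z'\|_\infty\le V_0=V_0(\Lambda,M,R)$.

Suppose first that $r=1$. For each integer $k\ge1$, split $[0,1]$ into finitely many intervals whose images under $z$ have diameter less than $1/(2k)$. For each interval choose a point of $A$ within distance $1$ of its image. Take balls around these points with a common radius in $(1+\frac1{2k},1+\frac1k)$, chosen so that no two are externally tangent. This is a chain, and $z$ follows it.

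Let $\zeta_k$ be smooth paths converging uniformly to $z$ with $|\zeta_k'|\le V_0$. Put
$$\phi(x)=\sqrt{1+|x|^2}-1,\qquad L^k(t,x,u)=L(t,x,u)+\phi(x-\zeta_k(t)).$$
These Lagrangians satisfy (4) with $M+1+V_0$ in place of $M$.

By Helly's theorem applied to $i(\cdot)$, the paths following a given chain form a set closed under uniform convergence. So the action of $L^k$ has a minimizer $y_k$ among those with end points $z(0),z(1)$.

Comparison with $z$ shows that $(y_k)$ is bounded in $W^{1,2}$. Any weak limit point $y$ lies in $K$, and by lower semicontinuity
$$\int_0^1L(t,y,y')+\int_0^1\phi(y-z)\le\int_0^1L(t,z,z').$$
Since $z$ is minimal, $y=z$. Thus $y_k\to z$ weakly in $W^{1,2}$ and uniformly, and the actions converge. The inequality
$$L(t,y_k,y_k')\ge L(t,y_k,z')+\langle L_u(t,y_k,z'),y_k'-z'\rangle+\tfrac12|y_k'-z'|^2$$
then shows that $y_k'\to z'$ in $L^2$.

For large $k$ we have $\int|y_k'|\le R+1$, so Lemma 2.1 gives $\|y_k'\|_\infty\le V(\Lambda,M,R)$. Proposition 4.2 now gives $\operatorname{Var}(y_k')\le C(n,\Lambda,M,R)$. By Helly's theorem the same bound holds for a representative of $z'$.

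If $r>1$, write $K=(A+(r-1)B)+B$ and use the case $r=1$.

If $r<1$ and $[t_0,t_0+r]\subset[0,1]$, the path $s\mapsto z(t_0+rs)/r$ is minimal in $r^{-1}A+B$ for the Lagrangian $L(t_0+rs,rx,u)$. This Lagrangian satisfies (4), and the path has length at most $V_0$. Hence $\operatorname{Var}(z';(t_0,t_0+r))\le C$. It remains to cover $(0,1)$ by at most $2/r$ such open intervals. □

## 5. Applications

We take the representative of $z'$ which is right continuous on $[0,1)$ and left continuous at $1$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, there are a Lipschitz function $p$ and a function $\psi$ of bounded variation, with $\psi(0)=0$, such that (5) holds and*

*i) $\operatorname{Var}(\psi;[0,1])\le C(1+1/r)$, where $C=C(n,\Lambda,M,R)$;*

*ii) the function $t\mapsto H(t,z(t),p(t)+\psi(t))$ is Lipschitz, with derivative $-L_t(t,z,z')$ a.e.;*

*iii) if $d\psi=\vartheta\,d\mu$ with $\mu=|d\psi|$, then $\vartheta(t)\in N_K(z(t))$ for $\mu$-almost every $t$ such that $\operatorname{Int}C_K(z(t))\ne\emptyset$. In particular, $\mu$ is carried by $\{t\mid z(t)\in\partial K\}$.*

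**Proof.** Put $q=L_u(t,z,z')$, $p(t)=q(0)+\int_0^tL_x(s,z,z')\,ds$ and $\psi=q-p$. Then (5) holds by convex duality. Theorem 4.1 gives *i)* and Lemma 2.1 gives *ii)*.

By Rockafellar's theorem [6, Section 2.5], $e\in\operatorname{Int}C_K(x)$ if and only if $x'+se'\in K$ for all $x'\in K$ near $x$, all $e'$ near $e$ and all small $s\ge0$. So the set
$$O_e=\{t\in(0,1)\mid e\in\operatorname{Int}C_K(z(t))\}$$
is open. For $0\le\chi\in C_c^\infty(O_e)$, the path $z+s\chi e$ lies in $K$ when $s\ge0$ is small. The first variation gives $\int\chi\langle e,\vartheta\rangle\,d\mu\le0$. Hence $\langle e,\vartheta\rangle\le0$ $\mu$-a.e. in $O_e$.

Let $e$ run through $\mathbb Q^n$. A closed convex cone with nonempty interior is the closure of its rational interior points, and $\mu$ has no atoms at $0$ or $1$. This proves *iii)*. □

**Remark.** Relations (5) determine $\psi$ a.e. up to a constant. So *i)* bounds the variation on $(0,1)$ of the multiplier in any normal maximum principle for $z$. For a $C^{1,1}$ domain as in [7], the bound involves only the radius of the interior balls, however thin the obstacle is. No transversality condition is asserted, since nothing was assumed about $\varphi$ and $K_1$. □

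The *total curvature* of a curve is the supremum of the sums of exterior angles of inscribed polygons. It is at most $\pi/2$ times the variation of the unit tangent.

**Corollary 5.2.** *There is $c(n)$ such that, for every nonempty closed $A\subset\mathbb R^n$ and every $r>0$, each shortest path of length $\ell$ in $A+rB$ has total curvature at most $c(n)(1+\ell/r)$. If $A$ is a union of $N$ sets of diameter at most $2r$, the total curvature is at most $5c(n)N$.*

**Proof.** Rescale to $\ell=1$, parametrize by arc length, and apply Theorem 4.1 with $L=|u|^2/2$.

If $A_j\subset A$ has diameter at most $2r$, any two points of $A_j+rB$ are joined in $K$ by a path of length at most $4r$. So the part of a shortest path between its first and last visits to $A_j+rB$ has length at most $4r$. Hence $\ell\le4rN$. □

**Remark.** The complement of an open convex set is a union of balls of radius $r$ for every $r$. Minimizing geodesics on the boundary of the convex set are shortest paths in this complement, because the nearest point projection does not increase length. Letting $r\to\infty$ bounds their total curvature by $c(n)$. For $n=3$ this recovers the theorem of [11], without its explicit constant. An example in [2] shows that the bound must exceed $2\pi$. □

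## 6. Sharpness of the Estimate

In this section $L=|u|^2/2$ and the end points are fixed.

**Example 6.1.** *i)* Let $K$ be the union of the unit discs centered at $(0,\pm1)$. The shortest path from $(1,-1)$ to $(1,1)$ has a corner at the origin, where the jump of its velocity is horizontal. But $N_K(0)$ is the vertical axis. So the classical maximum principle has no normal multipliers, and the restriction in Corollary 5.1 *iii)* cannot be removed.

*ii)* Let $A$ consist of the points visited by the walk in $2r\mathbb Z^2$ which repeats two steps right, two up, two right and two down. Consecutive discs of radius $r$ are tangent and all other pairs are disjoint. A shortest path has to pass through the tangency points. For $\ell/r$ large, its total curvature is at least $c\,\ell/r$. Thus the order $1/r$ in (6) is optimal.

*iii)* The exterior of a circular cylinder of radius $\varepsilon$ in $\mathbb R^3$ is a union of unit balls. A helix of unit length and slope one on the cylinder is a normal extremal, and its total curvature is $1/(2\varepsilon)$. So (6) cannot be deduced from the maximum principle. □

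If $|f''|\le1/r$, the regions above and below the graph of $f$ are unions of discs of radius $r$. Corollary 5.2 therefore covers the union of two such regions. It fails as soon as the Lipschitz modulus of $f'$ is weakened in the following sense, which includes $\omega(s)=s^\alpha$ for $1/2\le\alpha<1$.

**Proposition 6.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be such that $\omega(s)/\sqrt s$ is nondecreasing, $\omega(s)/s$ is nonincreasing, and $\omega(s)/s\to\infty$ as $s\to0$. For every $R>0$ there are $C^1$ functions $f_-\le f_+$ on $\mathbb R$ with*
$$|f_\pm'|\le1,\qquad|f_\pm'(x)-f_\pm'(\bar x)|\le\omega(|x-\bar x|)\quad(x\ne\bar x),$$
*such that $K=\{y\ge f_+(x)\}\cup\{y\le f_-(x)\}$ contains a shortest path of length at most $2$ and total curvature at least $R$.*

**Proof.** Let $m$ be large. For $1\le i<2^m$, let $2^{j(i)}$ be the largest power of $2$ dividing $i$. Split $[0,1]$ into consecutive cells. To each $i$ there correspond an *upper* cell followed by a *lower* cell, both of length $\lambda_i=2^{2j(i)/3}\lambda$. The total length is $1$, which gives $1/5\le2^m\lambda\le1$. Put $h=\lambda\omega(\lambda)$. Then $2^{j(i)}h\le\lambda_i\omega(\lambda_i)$.

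Let $x_0<\dots<x_N$ be the end points of the cells, and let $\varepsilon\le1/400$ be a small absolute constant. On a cell $[x_k,x_{k+1}]$ with index $i$, write $s=(x-x_k)/\lambda_i$ and set
$$f_0=(-1)^k\varepsilon h\cos\pi s,\qquad b=\tfrac1{100}\,2^{j(i)}h\sin^2\pi s.$$
On upper cells put $f_+=f_0+b$ and $f_-=f_0$. On lower cells put $f_+=f_0$ and $f_-=f_0-b$. Extend both functions by constants.

The derivatives $f_\pm'$ vanish at every $x_k$, and $|f_\pm''|\le\omega(\lambda_i)/(2\lambda_i)$ on cells with index $i$. This gives the required modulus. It also gives $|f_\pm'|\le1$ for large $m$, since $\max\lambda_i\to0$.

The graph of $f_0$ lies in $K$ and has length at most $2$. In the strip $0\le x\le1$, the two parts of $K$ meet only at the nodes $P_k=(x_k,(-1)^k\varepsilon h)$. Take a shortest path from $P_0$ to $P_N$. Projection onto the strip preserves $K$, so we may assume that the path lies in the strip. Between successive visits to nodes it stays in one part of $K$.

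Suppose that such an arc joins two non-adjacent nodes, at horizontal distance $d$, and lies in the upper part. Let $j$ be the largest value of $j(i)$ among the upper cells between these nodes. There are fewer than $2^{j+1}$ such upper cells. So the graph of $f_0$ between the nodes has length at most
$$d+C\varepsilon^22^jh^2/\lambda.$$

At most $2^{j-j'}$ of these upper cells have $j(i)=j'$. Hence the midpoint of an upper cell with $j(i)=j$ is at horizontal distance at most $10\cdot2^j\lambda$ from the right node. Over this midpoint the arc is at least $2^jh/200$ higher than that node. Since $h\le\lambda$ for large $m$, its length is at least
$$d+c\,2^jh^2/\lambda.$$
The constants $c,C$ are absolute, so this contradicts minimality when $\varepsilon$ is small. For an arc in the lower part the argument is the same, with lower cells and the left node.

The shortest path therefore visits $P_0,\dots,P_N$ in order. Between the two cells with an odd index $i$, the inscribed polygon $P_0\dots P_N$ turns by
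$$2\arctan(2\varepsilon h/\lambda)\ge\varepsilon\,\omega(\lambda).$$
There are $2^{m-1}\ge1/(10\lambda)$ odd indices. The total curvature is thus at least $\varepsilon\omega(\lambda)/(10\lambda)$, which tends to infinity with $m$. □

## References

[1] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, Y. T. Lee: A nearly-linear bound for chasing nested convex bodies, arXiv:1806.08865.

[2] I. Bárány, K. Kuperberg, T. Zamfirescu: Total curvature and spiralling shortest paths, Discrete Comput. Geom. 30 (2003) 167–176.

[3] S. Campanato: Proprietà di hölderianità di alcune classi di funzioni, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963) 175–188.

[4] P. Cannarsa, R. Capuani, P. Cardaliaguet: $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games, arXiv:1806.08966.

[5] P. Cannarsa, H. Frankowska: Interior sphere property of attainable sets and time optimal control problems, ESAIM Control Optim. Calc. Var. 12 (2006) 350–370.

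[6] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley-Interscience, New York (1983).

[7] H. Frankowska: Regularity of minimizers and of adjoint states in optimal control under state constraints, J. Convex Anal. 13 (2006) 299–328.

[8] G. N. Galbraith, R. B. Vinter: Lipschitz continuity of optimal controls for state constrained problems, SIAM J. Control Optim. 42 (2003) 1727–1744.

[9] W. W. Hager: Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979) 321–338.

[10] N. Khalil, S. O. Lopes: Normality of necessary optimality conditions for calculus of variations problems with state constraints, arXiv:1810.08529.

[11] N. Lebedeva, A. Petrunin: On the total curvature of minimizing geodesics on convex surfaces, St. Petersburg Math. J. 29 (2018) 139–153.

[12] J. Liberman: Geodesic lines on convex surfaces, C. R. (Doklady) Acad. Sci. URSS 32 (1941) 310–313.

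[13] P. Manselli, C. Pucci: Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[14] I. A. Shvartsman, R. B. Vinter: Regularity properties of optimal controls for problems with time-varying state and control constraints, Nonlinear Anal. 65 (2006) 448–474.

[15] E. Stepanov, Y. Teplitskaya: Self-contracted curves have finite length, J. London Math. Soc. 96 (2017) 455–481.
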